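# Adversarial training can hurt robust accuracy unless it does nothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Clarysse, Hörrmann and Yang showed that adversarial training can raise the robust error of the max-$\ell_2$-margin classifier when the attack is directed at the signal. They conjectured the same for other interpolators. We prove a dichotomy for max-margin classifiers with any norm and any symmetric convex attack in $\mathbb R^d$. Either adversarial training never changes the classifier, or on some noiseless distribution it stays near chance level up to $d-2$ samples, while standard training is perfectly robust after a constant number. For minimum-norm ReLU networks of any depth, no attack is harmless, not even the Euclidean one. With $\ell_\infty$ perturbations the failure already occurs on two Gaussians, at arbitrarily small budgets. We also prove a sharp limit on the loss of signal. The network results rest on a condition under which every minimum-norm deep network is exactly a linear classifier.

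## 1 Introduction

Small perturbations of the input can overturn the predictions of an accurate classifier [1]. The standard remedy is adversarial training, which fits the worst perturbation of each training point [2]. This sometimes costs standard accuracy [3, 4]. Clarysse, Hörrmann and Yang [5] found that it can cost *robust* accuracy too.

Their theorem concerns the max-$\ell_2$-margin linear classifier and *directed* attacks, which spend their budget on the signal. They conjectured that other interpolators behave alike, in particular the max-$\ell_1$-margin classifier. They also suggested that their explanation may extend to models that learn features.

This leaves open which combinations of model and attack are safe. One might hope that the usual $\ell_\infty$ and $\ell_2$ attacks are, or that a budget far below the class separation is. We show that neither condition gives a guarantee. For the interpolators studied here,

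> *whenever adversarial training can change the classifier at all, it can replace a perfectly robust classifier by a useless one.*

Our contributions are the following.

- We classify all pairs of a norm and an attack. Adversarial training has no effect if the attack is a ball of the dual norm. In every other case it can raise the sample size needed for robustness from $O(1)$ to order $d$, the largest possible gap.
- For ReLU networks of every depth and for every attack, we give a distribution on which standard training has robust error $0$ and adversarial training has robust error close to $1$.
- We show that $\ell_\infty$ adversarial training can be close to random guessing on two Gaussians, where standard training withstands every consistent budget.
- We bound the loss of signal for all attacks by a factor $4/3$ in the budget, and show that this constant is optimal.
- On the distribution of [5], we prove their conjecture for all $\ell_p$ margins with $1\le p<\infty$ and extend their theorem to networks of every depth.

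## 2 Robust classification

**Attacks and robust error.** Inputs lie in $\mathbb R^d$, labels lie in $\{\pm1\}$, and $\|\cdot\|$ is the Euclidean norm. An *attack* is a compact convex set $T=-T\ne\{0\}$, with support function $h(\theta)=\max_{\delta\in T}\langle\theta,\delta\rangle$. Examples are all $\ell_p$ balls with $p\ge1$ and the directed attack $[-\epsilon,\epsilon]e_1$ of [5]. The robust error of $f:\mathbb R^d\to\mathbb R$ is
$$\mathrm{Err}(f;T)=\mathbb P\Big(\min_{\delta\in T}\,yf(x+\delta)\le0\Big).$$
We write $\mathrm{Err}(f;0)$ for the standard error, which is never larger. An attack is *consistent* if the sets $x+T$ of differently labelled points in the support are disjoint.

**Linear interpolators.** We identify $\theta$ with the function $\langle\theta,\cdot\rangle$. Given a norm $\Omega$ and $n$ i.i.d. examples, adversarial training returns a robust max-margin classifier
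$$\hat\theta^T\in\arg\max_{\Omega(\theta)\le1}\ \min_i\, y_i\langle\theta,x_i\rangle-h(\theta).\tag{1}$$
The sample is *robustly separable* if the maximum is positive. Standard training returns a solution $\hat\theta^0$ of (1) with $h=0$. For the Euclidean norm, these are the limiting directions of gradient descent [6].

**Network interpolators.** Consider fully connected ReLU networks with $L\ge2$ weight matrices and arbitrary hidden widths of at least two. As in [7], we model training to zero loss with weight decay by minimum-norm interpolation with unpenalized biases:
$$\hat f^T\in\arg\min\ \sum_{l=1}^L\|W_l\|_F^2\quad\text{subject to}\quad y_if(x_i+\delta)\ge1\ \text{ for all } i \text{ and } \delta\in T.\tag{2}$$
Standard training returns a solution $\hat f^0$ with $\{0\}$ in place of $T$. Our statements hold for *all* solutions of (1) and (2).

## 3 Theoretical results

### 3.1 Setting

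**Data models.** We often specify a distribution by the law of the *signed example* $yx$. The label is then uniform and independent of $yx$. A *signal-plus-noise* distribution has
$$yx=\mu+\xi,\qquad \mu\ne0\text{ fixed},\quad \xi\perp\mu .\tag{3}$$
The model $\mathbb P_r$ of [5] is the case $\mu=\frac r2e_1$ with $\xi\sim\mathcal N(0,\sigma^2I_{d-1})$ in the remaining coordinates. We write $\Phi$ for the standard normal distribution function.

**Mirrored samples.** The *mirrored sample* contains $(-x_i,-y_i)$ together with each $(x_i,y_i)$. Mirroring does not affect (1). For networks, it replaces the absence of an intercept in (1). We use it only where stated.

### 3.2 Main results

The first theorem covers every norm and every attack. All proofs are in Appendix A.

**Theorem 3.1.** *Let $d\ge3$, let $\Omega$ be a norm and let $T$ be an attack.*

1. *If $T$ is a ball of the dual norm $\Omega^*$, then standard and adversarial training have the same solutions on every robustly separable sample.*
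2. *Otherwise, for all $\Lambda\ge1$ and $\pi,\eta\in(0,1)$, there is a distribution with balanced labels such that, for every $n\le d-2$, with probability at least $1-\eta-(1-\pi)^n$,*
$$\mathrm{Err}(\hat\theta^0;\Lambda T)=0\qquad\text{and}\qquad \mathrm{Err}(\hat\theta^T;0)\ge\frac{1-\pi}2 .$$

In the second case, standard training withstands any prescribed multiple of the attack, and adversarial training fails even on clean inputs.

The range $n\le d-2$ is optimal up to a constant factor. The robust loss class of halfspaces has VC dimension at most $d+1$ [8]. Hence $O(d)$ samples give every linear robust interpolator a robust error below any fixed constant.

For networks, the exceptional case disappears.

**Theorem 3.2.** *Let $d\ge4$, let $T$ be any attack, and let $\Lambda\ge1$ and $\pi\in(0,1)$. There is a finitely supported distribution with balanced labels, for which $\Lambda T$ is consistent, with the following property. For every $n$, with probability at least $1-3(1-\pi/4)^n$, at all depths and widths,*
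$$\mathrm{Err}(\hat f^0;T)=0\qquad\text{and}\qquad \mathrm{Err}(\hat f^T;T)\ge1-\pi-\frac n{d-3}.$$
*If $T$ is not a Euclidean ball, then also $\mathrm{Err}(\hat f^0;\Lambda T)=0$, and the lower bound holds for the standard error $\mathrm{Err}(\hat f^T;0)$.*

The theorem concerns global minimizers, so better optimization does not remove the failure.

These distributions are built to handle arbitrary attacks. For the $\ell_\infty$ attack, two Gaussians with a common covariance suffice. Let $d=2m+k$ with $k=\lceil m^{2/3}\rceil$. Let $a_1,a_2$ be the unit-norm indicator vectors of the first two blocks of $m$ coordinates. For a constant $A>0$, set
$$yx=\mu+A\zeta q+k^{-1/4}g,\qquad \mu=\frac{3a_1+4a_2}5,\quad q=\frac{4a_1-3a_2}5 .\tag{4}$$
Here $\zeta\sim\mathcal N(0,1)$, and $g$ is an independent standard Gaussian on the last $k$ coordinates. Let $T_\epsilon$ be the $\ell_\infty$ ball of radius $\epsilon/\sqrt m$. It is consistent exactly when $\epsilon<5/7$.

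**Theorem 3.3.** *Let $\Omega$ be Euclidean, and let $n,d\to\infty$ with $n\log n=o(d^{1/3})$. For all fixed $\epsilon_{\rm te}\in(0,5/7)$ and $\epsilon_{\rm tr}\in(0,3/5)$, in probability,*
$$\mathrm{Err}(\hat\theta^0;T_{\epsilon_{\rm te}})\to0,\qquad \mathrm{Err}(\hat\theta^{T_{\epsilon_{\rm tr}}};0)\to\Phi\Big(-\frac{5-7\epsilon_{\rm tr}}{A\,\epsilon_{\rm tr}}\Big).$$
*The same holds for networks of all depths and widths trained on the mirrored sample.*

However small the training budget is, the second limit approaches $1/2$ for large $A$.

We next show that one kind of harm is limited. For a distribution of the form (3), define the robust margin at the signal by
$$\mathrm{mar}(\theta;T)=\frac{\langle\theta,\mu\rangle-h(\theta)}{\|\theta\|}.$$

**Theorem 3.4.** *Let $\Omega$ be Euclidean.*

1. *For every attack and every sample of the form (3) with $\mathrm{mar}(\hat\theta^0;\frac43T)>0$,*
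$$\mathrm{mar}(\hat\theta^T;T)\ \ge\ \tfrac34\,\mathrm{mar}\big(\hat\theta^0;\tfrac43T\big).$$
2. *The factor $4/3$ is optimal. For every $c\in[1,4/3)$ there is $\beta>0$ with the following property. For even $d$ and $T=[-1,1]^d$, some distribution of the form (3) satisfies, on every sample of size $n<\beta d/2$,*
$$\mathrm{mar}(\hat\theta^T;T)<0<\mathrm{mar}(\hat\theta^0;cT),\qquad \mathrm{Err}(\hat\theta^0;cT)=0,\qquad \mathrm{Err}(\hat\theta^T;T)\ge1-\frac{2n}d .$$
*The two error bounds also hold for networks trained on the mirrored sample.*

With isotropic noise, the margin controls the error. Under $\mathbb P_r$,
$$\mathrm{Err}(\theta;T)=\Phi\Big(-\frac{\mathrm{mar}(\theta;T)}{\sigma}\cdot\frac{\|\theta\|}{\|\theta_\perp\|}\Big),$$
where $\theta_\perp$ is the part of $\theta$ orthogonal to $e_1$. The last ratio is at least one. For $\hat\theta^0$ it tends to one as $d/n\to\infty$ with $r/\sigma$ fixed. So if standard training has error $\Phi(-z)<1/2$ against $\frac43T$, then adversarial training has error at most $\Phi(-(\frac34-o(1))z)$ against $T$. Theorem 3.3 shows that this conclusion fails for anisotropic noise.

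### 3.3 Proof idea and intuition

**Shrinking and rotating.** For the Euclidean norm and a single signed example $v$, standard training returns the direction of $v$. Adversarial training returns the direction of $v-\delta$, where $\delta$ is the point of $T$ nearest to $v$. A directed attack shortens the signal, which is the effect found in [5] and bounded in Theorem 3.4.

Almost every attack also *rotates* the classifier. The $\ell_\infty$ attack, for instance, subtracts a multiple of $\mathrm{sign}(v)$ when the coordinates of $v$ are large. A rigidity argument shows that only balls of the dual norm never rotate it.

**Memorization hides the rotation.** A small rotation misclassifies points that lie far out along the decision boundary. Such points would normally correct the classifier once they appear in the sample. In high dimension they are fitted more cheaply through their own noise coordinates, so the rotation survives and fresh points are misclassified.

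**Why depth does not help.** Pair positive with negative points, and consider a weighted sum of the increments of $f$ over the pairs. A ReLU multiplies each increment by a number in $[0,1]$, so its only way to gain is to suppress some pairs. If suppressing pairs always shortens the weighted sum of the input differences, no layer gains anything. Every minimum-norm network is then a linear classifier (Lemma A.2).

The Euclidean attack needs a different argument, because it never rotates the max-$\ell_2$-margin classifier. There we use three points on which it makes a bent boundary cheaper than a straight one.

### 3.4 Generality of the results

We return to the distribution $\mathbb P_r$, for which the conjecture of [5] was made.

**Feature learning models.** In high dimension the linear theory applies to deep networks exactly.

**Corollary 3.5.** *There is an absolute constant $C$ such that, if $d\ge Cn\log(2n/\eta)$, a sample from $\mathbb P_r$ has the following property with probability at least $1-\eta$. Let $T$ be $\{0\}$ or an attack with $\max_{\delta\in T}\|\delta_\perp\|\le\sigma\sqrt d/(Cn)$. Then every network $\hat f^T$ trained on the mirrored sample has the same sign everywhere as the robust max-$\ell_2$-margin classifier.*

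The directed attack has $\delta_\perp=0$. On this event, the error formula of [5] for that attack, and its monotonicity in the training budget, hold at every depth and width.

**Other norms.** Let $\gamma_p=\max_{\|w\|_p\le1}\min_i\langle w,\xi_i\rangle$ be the margin of the noise, and let $w_p$ be a maximizer.

**Proposition 3.6.** *Consider $\mathbb P_r$ with $n<d$, the norm $\Omega=\|\cdot\|_p$, and directed attacks with budgets $\epsilon_{\rm tr},\epsilon_{\rm te}\in[0,r/2)$. Almost surely $\gamma_p>0$, and the following hold.*

1. *For $1<p<\infty$, the robust error is strictly increasing in $\epsilon_{\rm tr}$ and equals*
$$\Phi\bigg(-\frac{r/2-\epsilon_{\rm te}}{\sigma\|w_p\|}\Big(\frac{r/2-\epsilon_{\rm tr}}{\gamma_p}\Big)^{1/(p-1)}\bigg).$$
2. *For $p=1$, it equals $0$ if $\epsilon_{\rm tr}<r/2-\gamma_1$ and $1/2$ if $\epsilon_{\rm tr}>r/2-\gamma_1$. If $n>8\sigma^2r^{-2}\log(2d/\eta)$, then $\gamma_1<r/2$ with probability at least $1-\eta$.*

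In the last case, standard training recovers the ground truth exactly, and a large enough consistent budget removes the signal coordinate from the classifier. This is the behaviour predicted in [5].

## 4 Related work

**Harm from adversarial training.** The closest result is that of Clarysse, Hörrmann and Yang [5], for the Euclidean margin under directed and $\ell_1$ attacks. Raghunathan et al. [4] show that consistent augmentation can raise the standard error of minimum-norm regression under anisotropic covariance, but not under isotropic covariance. The contrast between Theorems 3.3 and 3.4 parallels theirs, for the robust error of classifiers. That noise coordinates let an interpolator memorize inconvenient points is also central to [9].

**Implicit bias and the geometry of the attack.** The first case of Theorem 3.1 is known [6, 10]. The works [11, 12] compare regularizers within adversarial training and show benefits of the dual norm. Exact asymptotics for linear models on Gaussian data appear in [13, 14, 15]. Our results compare adversarial with standard training for a fixed learner, over all norms and attacks.

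**Sample complexity.** Robust learning can need more data than standard learning [16], and proper learners can fail on specially built classes [17]. Improper learners attain sample complexity linear in the VC dimension [18, 19]. In our constructions the robust task is easy, and the same learner solves it once the adversary is removed from training.

**Linear behaviour of networks.** Frei et al. [20] prove that two-layer leaky ReLU networks trained on nearly orthogonal data have a linear decision boundary. Their result covers stationary points, while Lemma A.2 covers global minimizers at any depth and with robust constraints. Ergen and Pilanci [21] describe optimal deep networks on whitened or rank-one data through convex duality. Our proof adapts the layer peeling and path norms of [22].

## 5 Future work

Within the classes studied here, no choice of norm, depth or attack makes adversarial training both effective and always safe. This does not make standard training better in general. Exchanging the roles of the two classifiers in the proof of Theorem 3.1 gives a distribution on which only adversarial training succeeds.

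Three questions remain. First, our network results concern global minimizers with unpenalized biases, and we do not show that gradient descent reaches them. Second, masks and blur depend on the input and are not attacks in our sense. Third, the examples of Theorems 3.1–3.3 are strongly anisotropic, and it would be useful to know whether normalizing the data extends the guarantee of Theorem 3.4 to the robust error on general distributions.

## A Proofs

We first state two lemmas, which are proved in A.7 and A.8. The first is the nearest-point description of the max-margin classifier [23], with an attack added.

**Lemma A.1.** *Let $u_1,\dots,u_K\in\mathbb R^d$, let $T$ be an attack or $\{0\}$, and let $\theta=\sum_k\lambda_ku_k-\delta$ for a probability vector $\lambda$ and some $\delta\in T$. Then $\theta$ is the least-norm point of $\mathrm{conv}\{u_k\}-T$ if and only if*
$$\langle\theta,\delta\rangle=h(\theta),\qquad \langle\theta,u_k-\delta\rangle\ge\|\theta\|^2\ \text{ for all }k,\text{ with equality when }\lambda_k>0 .$$
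*In that case $F_T(\theta')=\min_k\langle\theta',u_k\rangle-h(\theta')-\frac12\|\theta'\|^2$ satisfies*
$$F_T(\theta')\le F_T(\theta)-\tfrac12\|\theta'-\theta\|^2\quad\text{for all }\theta'.\tag{5}$$
*If the $u_k$ are the signed examples and $\theta\ne0$, then $\theta/\|\theta\|$ is the unique Euclidean solution of (1).*

For a network, let $\Pi(f)=\prod_l\|W_l\|_F$. Rescaling layers and applying the AM–GM inequality shows that solutions of (2) minimize $\Pi$ among feasible networks. On any compact set, the function $\langle w,\cdot\rangle$ is computed with $\Pi=\|w\|$ by one unit per layer with large biases.

Let $w_j$ be the rows of $W_1$. Let $c=|W_L|\cdots|W_2|$, with absolute values taken entrywise. Since the ReLU is $1$-Lipschitz, and by Cauchy–Schwarz,
$$|f(x)-f(x')|\le\sum_jc_j|\langle w_j,x-x'\rangle|,\qquad \sum_jc_j\|w_j\|\le\Pi(f).\tag{6}$$

**Lemma A.2.** *Take finitely many pairs $(x_k^+,x_k^-)$ and weights $\lambda_k>0$ with sum one. Put $z_k=(x_k^+-x_k^-)/2$, $\theta_S=\sum_{k\in S}\lambda_kz_k$ and $\theta=\sum_k\lambda_kz_k$.*

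1. *Every network satisfies*
$$\sum_k\lambda_k\frac{f(x_k^+)-f(x_k^-)}2\le\sum_jc_j\max_S|\langle w_j,\theta_S\rangle| .$$
2. *Suppose each $x_k^\pm$ is a perturbed training point with label $\pm1$, $\theta\neq0$, and $\langle\theta,\cdot\rangle/\|\theta\|^2$ satisfies the constraints of (2). If*
$$\|\theta_S\|<\|\theta\|\quad\text{for every proper subset }S,\tag{7}$$
*then every solution of (2) has the same sign as $\langle\theta,\cdot\rangle$ on all of $\mathbb R^d$.*
3. *In part 2, condition (7) holds if $\langle z_k,z_l\rangle\ge-\|\theta\|^2$ for all $k\ne l$.*

For a mirrored sample, we apply Lemma A.1 to $u_i=y_ix_i$ and use the pairs $(u_i-\delta,-u_i+\delta)$ with $\lambda_i>0$. Then $z_i=u_i-\delta$. If $\theta\ne0$, only (7) remains to be checked.

We also use [24, Corollary 5.35]: for $n\le D$, all singular values of an $n\times D$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt D$, with probability at least $1-2e^{-t^2/2}$.

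### A.1 Proof of Theorem 3.1

**Proof of 1.** Here $h$ is a multiple of $\Omega$. When the maximum is positive, all maximizers have $\Omega(\theta)=1$. On that sphere the two objectives differ by a constant.

**Proof of 2.** We first find one example on which the two methods disagree. Let $H=\max_{\Omega(\theta)\le1}h(\theta)$ and
$$G(v)=\max_{\Omega(\theta)\le1}\big(\langle\theta,v\rangle-h(\theta)\big),\qquad U=\{v:\Omega^*(v)>\Lambda H\}.$$
The functions $G$ and $\Omega^*$ are convex and Lipschitz. Their subdifferentials at $v$ are the solution sets of adversarial and standard training on the single signed example $v$.

Suppose their gradients agree almost everywhere on the connected open set $U$. Then $G=\Omega^*-c_0$ on $U$ for a constant $c_0$, so the subdifferentials agree throughout $U$. Any $\theta$ with $\Omega(\theta)=1$ belongs to $\partial\Omega^*(v)$ for some $v\in U$. It then belongs to $\partial G(v)$, which gives $G(v)=\Omega^*(v)-h(\theta)$ and so $h(\theta)=c_0$. Thus $T$ is a dual ball, contrary to assumption.

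Hence some $v\in U$ has a unique standard solution $\theta_0$ and a unique adversarial solution $\theta_1\ne\theta_0$. Since $G(v)>0$, both have $\Omega$-norm one and positive inner product with $v$. They are therefore linearly independent, and we can choose $q$ with
$$\langle\theta_0,q\rangle=\langle\theta_0,v\rangle,\qquad\langle\theta_1,q\rangle=-1 .$$
Let $g$ be standard Gaussian on $\{\theta_0,\theta_1\}^\perp$. Let $yx=v$ with probability $\pi$, and $yx=q+Mg$ otherwise. The sample contains $v$ with probability $1-(1-\pi)^n$. Assume that it does.

Every signed example has inner product $\Omega^*(v)$ with $\theta_0$, and no other point of the unit ball attains this value at $v$. Thus $\hat\theta^0=\theta_0$. Since $\Omega^*(v)>\Lambda h(\theta_0)$, its error against $\Lambda T$ is zero.

For $n\le d-2$, the sampled $g_i$ are almost surely linearly independent. So some $w$, not depending on $M$, satisfies $\langle w,g_i\rangle=1+\langle\theta_1,v\rangle$ for all of them. After normalization, $\theta_1+w/M$ has objective value $G(v)-o(1)$ as $M\to\infty$. Every solution therefore satisfies
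$$\langle\hat\theta^T,v\rangle-h(\hat\theta^T)\ge G(v)-o(1).$$
By compactness and the uniqueness of $\theta_1$, all solutions converge to $\theta_1$.

Fix $M$ so large that, for each $n\le d-2$, all solutions have $\langle\hat\theta^T,q\rangle<0$ outside an event of probability $\eta$. By the symmetry of $g$, a fresh example $q+Mg$ is then misclassified with probability at least $1/2$. ∎

### A.2 Proof of Theorem 3.2

We give two constructions. Each has two or three *anchors* in a plane, with total mass $\pi/2$ per class and mass at least $\pi/4$ each. Let $b_1,\dots,b_{2k}$ be orthonormal and orthogonal to that plane, where $k=\lfloor(d-2)/2\rfloor$. Each $b_j$ carries one *probe* of mass $(1-\pi)/(2k)$, and $k$ probes have each label.

All anchors are sampled with the stated probability, and we assume that they are. The unseen probes have total mass at least $1-\pi-n/(d-3)$. It suffices to show that adversarial training fails on all of them and that standard training fails nowhere.

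Limits refer to a scale $M\to\infty$. They are uniform over the architecture and over the finitely many sets of seen probes.

#### Case 1: $T$ is not a Euclidean ball

*Step 1: a boundary point with a tilted normal.* The function $R(z)=\max_{\delta\in T}\|\delta-z\|$ is positive and Lipschitz. Where it is differentiable, its gradient is $-\nu$, with $\nu=(\delta_0-z)/R(z)$ for a farthest point $\delta_0$.

Suppose $\delta_0$ were a multiple of $\nu$ for almost every $z$. Then the gradient would be parallel to $z$ almost everywhere, so $R$ would be radial. The function $h(u)=\lim_{t\to\infty}(R(-tu)-t)$ would be constant on unit vectors $u$, and $T$ would be a ball.

So we can fix $z$ for which $\delta_0$ and $\nu$ are linearly independent. With $\rho=R(z)$, expanding $\|\delta-z\|^2\le\rho^2$ gives
$$\|\delta-\delta_0\|^2\le2\rho\langle\nu,\delta_0-\delta\rangle\qquad\text{for all }\delta\in T.$$
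In particular $h(\nu)=\langle\nu,\delta_0\rangle$. Put $\theta_1=t\nu$ and $\kappa=2\rho/t$. If $\delta\in T$ attains $h(\theta)$, then $\langle\theta,\delta-\delta_0\rangle\ge0$. Hence $\langle\theta-\theta_1,\delta-\delta_0\rangle\ge\|\delta-\delta_0\|^2/\kappa$, and so
$$\|\delta-\delta_0\|\le\kappa\|\theta-\theta_1\|.\tag{8}$$

*Step 2: the distribution.* Let $v=\theta_1+\delta_0$ and $B=\langle\theta_1,v\rangle=t^2+h(\theta_1)$. Fix $t$ so large that
$$\kappa\le\frac1{20\sqrt d},\qquad h(\theta_1)\le\frac{t^2}{10},\qquad \|v\|^2>\Lambda h(v).$$
In the plane spanned by $v$ and $\theta_1$, choose $q$ with $\langle v,q\rangle=\|v\|^2$ and $\langle\theta_1,q\rangle=-B$. The anchor with label $y$ is $yv$, and the probes with label $y$ are $y(q+2Mb_j)$.

Every signed example has inner product $\|v\|^2$ with $v$. Lemma A.2 with the single pair $(v,-v)$ shows that $\hat f^0$ has the sign of $\langle v,\cdot\rangle$. Thus $\mathrm{Err}(\hat f^0;\Lambda T)=0$.

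*Step 3: the robust linear solution.* Put $q'=(v+q)/2$, so that $\langle\theta_1,q'\rangle=0$. Let $u_0=v$, and let $u_j=q'+Mb_j$ for each seen probe. Then $u_0$ is the half-difference of the anchors, and $u_j$ is the half-difference of the pair formed by probe $j$ and the opposite anchor. Let $\theta=\sum_j\lambda_ju_j-\delta$ be the least-norm point of Lemma A.1.

Let $w=(B/M)\sum_{j\text{ seen}}b_j$. Then $\langle\theta_1+w,u_j\rangle=B$ for all $j$, including $j=0$. Since $\delta_0\perp w$, (8) gives $h(\theta_1+w)\le h(\theta_1)+\kappa\|w\|^2$. Therefore
$$\frac{t^2}2-\Big(\frac12+\kappa\Big)\|w\|^2\le F_T(\theta_1+w)\le F_T(\theta)\le\langle\theta,v-\delta_0\rangle-\frac{\|\theta\|^2}2=\frac{t^2-\|\theta-\theta_1\|^2}2 .$$
Using (8) again,
$$\|\theta-\theta_1\|\le\frac{2B\sqrt d}M,\qquad M|\langle\delta,b_j\rangle|\le M\|\delta-\delta_0\|\le\frac B{10}.\tag{9}$$

We have $\langle\theta,b_j\rangle=M\lambda_j-\langle\delta,b_j\rangle$, where $\lambda_j=0$ for unseen probes. By (9), $\lambda_j=O(M^{-2})$ for $j\ge1$, so $\lambda_0>0$. Lemma A.1 now gives $\langle\theta,v\rangle-h(\theta)=\|\theta\|^2$. For seen probes it gives
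$$\langle\theta,q+2Mb_j\rangle=2\langle\theta,u_j\rangle-\langle\theta,v\rangle\ge\langle\theta,v\rangle .$$
So $\langle\theta,\cdot\rangle/\|\theta\|^2$ satisfies the constraints of (2).

*Step 4: networks.* Each $z_j=u_j-\delta$ is the half-difference of a perturbed positive and a perturbed negative training point. For distinct seen probes $i,j$, (9) yields
$$\langle z_i,z_j\rangle=\|q'-\delta\|^2-M\langle\delta,b_i+b_j\rangle\ge-B/5,$$
$$\langle z_0,z_j\rangle=\langle v-\delta,q'-\delta\rangle-M\langle\delta,b_j\rangle\ge-h(\theta_1)-B/10-o(1).$$
Since $B\le1.1t^2$, both bounds exceed $-\|\theta\|^2=-t^2+o(1)$. By Lemma A.2, $\hat f^T$ has the sign of $\langle\theta,\cdot\rangle$. For an unseen probe,
$$\langle\theta,q+2Mb_j\rangle\le-B+B/5+o(1)<0,$$
so it is misclassified without any perturbation.

#### Case 2: $T$ is a Euclidean ball of radius $\epsilon$

Rescaling the inputs rescales the minimizers of $\Pi$, so we may assume $\epsilon=1/(10\Lambda)$. Put $D=2-\epsilon/2$ and $a=\sqrt{D^2-1}$. In the plane of $e_1,e_2$, take the negative anchor $N=(-1,0)$ and the positive anchors $P_\pm=(1,\pm2a)$. The probes with label $y$ are $q_y+yMb_j$, where
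$$q_{+1}=(9\epsilon/8,\,0),\qquad q_{-1}=(-9\epsilon/8,\,2a).$$
For large $M$ the classes are at distance at least $3$, so $\Lambda T$ is consistent.

If probe $j$ is unseen, the projection onto $b_j^\perp$ fixes each training point and maps its perturbation set into itself. Composing $W_1$ with this projection preserves feasibility, so every minimizer has $W_1b_j=0$. On and around an unseen probe, both networks therefore behave as they do at $q_y$. Let $w=(10/M)\sum_jb_j$.

*Adversarial training.* Let $\nu_\pm=(1,\pm a)/D+w$ and $\epsilon'=\epsilon\|\nu_\pm\|=\epsilon+o(1)$. Consider
$$f(x)=-1+\frac1{D-\epsilon'}\sum_\pm\max\{0,\langle\nu_\pm,x-N\rangle-\epsilon'\}.$$
It equals $-1$ on the balls around all negative points and is at least $1$ on the balls around all positive points. At every depth it is computed with $\Pi=2/(D-\epsilon)+o(1)$. By (6), $\hat f^T$ is Lipschitz with constant $(1-3\epsilon/4)^{-1}+o(1)$.

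The point $q_{+1}-\epsilon e_1$ is at distance $1-7\epsilon/8$ from $N+\epsilon e_1$, where $\hat f^T\le-1$. Hence $\hat f^T(q_{+1}-\epsilon e_1)<0$. Comparison with $P_+-\epsilon e_1$ likewise gives $\hat f^T(q_{-1}+\epsilon e_1)>0$. Every unseen probe is a robust error.

*Standard training.* The function $\langle e_1+w,\cdot\rangle$ is feasible, so $\hat f^0$ has $\sum_jc_j\|w_j\|\le1+o(1)$. In particular it is robust at every training point. Part 1 of Lemma A.2, with the pairs $(P_\pm,N)$ and equal weights, gives
$$1\le\sum_jc_j\max\Big\{|\langle w_j,e_1\rangle|,\ \frac D2\|w_j\|\Big\}\le\sum_{j:\,w_j\ne0}c_j\Big(\|w_j\|-\frac\epsilon4\cdot\frac{\|(w_j)_\perp\|^2}{\|w_j\|}\Big).$$
By Cauchy–Schwarz, $\sum_jc_j\|(w_j)_\perp\|=o(1)$. By (6), $\hat f^0$ is then $o(1)$-Lipschitz in all directions orthogonal to $e_1$.

A point $x\in q_{+1}+T$ has first coordinate $s\in[\epsilon/8,1]$. Therefore
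$$\hat f^0(x)\ge\hat f^0(P_+)-(1-s)-o(1)\ge\epsilon/8-o(1)>0 .$$
Comparison with $N$ shows in the same way that $\hat f^0<0$ on $q_{-1}+T$. Thus $\mathrm{Err}(\hat f^0;T)=0$. ∎

### A.3 Proof of Theorem 3.3

Let $\epsilon\in\{0,\epsilon_{\rm tr}\}$, and let $\theta=\sum_i\lambda_iu_i-\delta$ be the least-norm point for $T_\epsilon$, where $u_i=y_ix_i$. All estimates hold in probability. Every point of $T_\epsilon$ has norm $O(1)$, and $\gamma:=k^{1/4}/\sqrt n$ satisfies $\gamma^2/\log n\to\infty$.

The matrix with rows $k^{-1/4}g_i$ has singular values $(1+o(1))k^{1/4}$. Comparing $\lambda$ with uniform weights gives
$$(1-o(1))k^{1/4}\|\lambda\|-O(1)\le\|\theta\|\le(1+o(1))\gamma .$$
Since $\|\lambda\|\ge n^{-1/2}$, we get $\|\theta\|=(1+o(1))\gamma$ and $n\|\lambda-\mathbf 1/n\|^2=n\|\lambda\|^2-1\to0$. By Cauchy–Schwarz and the law of large numbers, $\tau:=A\sum_i\lambda_i\zeta_i\to0$.

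For fixed $\lambda$, minimizing over $\delta$ soft-thresholds each coordinate. As $\epsilon<3/5$, with probability tending to one,
$$\theta=\mu+\tau q-\epsilon(a_1+a_2)+w,$$
where $w$ lies in the last block and $\|w\|\le(1+o(1))\gamma$. For a fresh example, $\langle\theta,yx\rangle$ is Gaussian with mean $1-7\epsilon/5$ and variance
$$A^2(\tau-\epsilon/5)^2+k^{-1/2}\|w\|^2\ \to\ A^2\epsilon^2/25 .$$
This gives the limit for adversarial training. For $\epsilon=0$ the variance vanishes, and the test attack subtracts at most
$$\epsilon_{\rm te}\Big(\tfrac75+o(1)+\sqrt{k/m}\,\|w\|\Big)\ \to\ \tfrac75\epsilon_{\rm te}<1 .$$
This gives the limit for standard training.

For networks, note that $\max_i|\zeta_i|$ and $\max_{i\ne j}k^{-1/2}|\langle g_i,g_j\rangle|$ are both $O(\sqrt{\log n})$. Also,
$$\max_i|\langle\delta,k^{-1/4}g_i\rangle|\le\epsilon m^{-1/2}k^{-1/4}\max_i\|g_i\|_1=O(1).$$
Hence $|\langle u_i-\delta,u_j-\delta\rangle|=O(\log n)=o(\|\theta\|^2)$, uniformly over $i\ne j$, and Lemma A.2 applies. ∎

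### A.4 Proof of Theorem 3.4

**Proof of 1.** Let $\theta_0$ and $\theta_1$ be the least-norm points for $\{0\}$ and $T$. By (3), $\langle\theta_0,\mu\rangle=\|\mu\|^2$. Since $0\in T$, we have $\|\theta_1\|\le\|\theta_0\|$. Put $\Delta=\|\theta_0-\theta_1\|$. Adding (5) for $F_{\{0\}}$ at $\theta_1$ and for $F_T=F_{\{0\}}-h$ at $\theta_0$ gives
$$h(\theta_0)-h(\theta_1)\ge\Delta^2 .$$
Consequently,
$$\langle\theta_1,\mu\rangle-h(\theta_1)\ \ge\ \|\mu\|^2-\Delta\|\mu\|+\Delta^2-h(\theta_0)\ \ge\ \tfrac34\Big(\langle\theta_0,\mu\rangle-\tfrac43h(\theta_0)\Big).$$
The right side is positive, so $\theta_1\ne0$. Dividing by $\|\theta_1\|\le\|\theta_0\|$ proves the claim.

**Proof of 2.** Choose $\beta\in(0,1/4]$ with $c(3+\beta)<4$. Let $d=2k$, $K=(1+\beta)k$ and $\mu=(2\cdot\mathbf 1_k,0)$. Let $\xi=Ke_j$, with $j$ uniform among the last $k$ coordinates. Suppose the sample contains a set $J$ of $s\le n<\beta k$ distinct indices.

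Take uniform weights on the distinct examples, and take $\delta=(\mathbf 1_k,\mathbf 1_J)$ for adversarial training. The conditions of Lemma A.1 then hold for
$$\theta_0=\big(2\cdot\mathbf 1_k,\tfrac Ks\mathbf 1_J\big),\qquad \theta_1=\big(\mathbf 1_k,(\tfrac Ks-1)\mathbf 1_J\big).$$
At $u=\mu$ and at every signed example $u$,
$$\langle\theta_0,u\rangle-c\,h(\theta_0)\ge4k-c(3+\beta)k>0 .$$
At $u=\mu$ and at every unseen signed example,
$$\langle\theta_1,u\rangle-h(\theta_1)=s-\beta k<0 .$$
The unseen examples have mass at least $1-n/k$.

For networks we use part 3 of Lemma A.2. In standard training the pairwise inner products equal $4k$. In adversarial training they equal $k-2K+s\ge-2K$, whereas $s\le K/4$ gives $\|\theta_1\|^2\ge(K-s)^2/s\ge9K/4$. ∎

### A.5 Proof of Corollary 3.5

Rescale so that $\sigma=1$. Let $D=d-1$, let $\Xi$ have rows $\xi_i$, and let $\Gamma=\Xi\Xi^\top$. Fix a small absolute constant $\beta>0$ and take $C$ large.

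We use the leave-one-out argument of [25]. Let $w^{(i)}$ be the least-norm solution of $\langle w,\xi_j\rangle=1$ for $j\ne i$. With probability at least $1-\eta/2$, the singular values of $\Xi$ lie in $(1\pm\beta)\sqrt D$, and then $\|w^{(i)}\|\le2\sqrt{n/D}$. Given the other rows, $\langle\xi_i,w^{(i)}\rangle$ is Gaussian with variance $\|w^{(i)}\|^2$. Outside a further event of probability $\eta/2$, all these inner products are at most $\beta$ in absolute value. Block inversion gives
$$(\Gamma^{-1}\mathbf 1)_i=(\Gamma^{-1})_{ii}\big(1-\langle\xi_i,w^{(i)}\rangle\big)=\frac{1+O(\beta)}D .$$

Minimize the norm of $\theta=\mu+\Xi^\top\lambda-\delta$ over $\delta\in T$ and all real $\lambda$ with sum one. At the minimum, $\Xi\theta_\perp=\kappa\mathbf 1$ for some $\kappa$, so
$$\lambda=\kappa\,\Gamma^{-1}\mathbf 1+\Gamma^{-1}\Xi\delta_\perp .$$
The last term has norm at most $2\|\delta_\perp\|/\sqrt D\le\beta/n$. Since the weights sum to one, $\lambda_i=(1+O(\beta))/n>0$. Thus $\theta$ is the least-norm point of Lemma A.1, and $\|\theta\|^2\ge\|\theta_\perp\|^2\ge(1-O(\beta))D/n$.

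Let $S$ be a proper subset with mass $s=\sum_{i\in S}\lambda_i<1$. The vector
$$\theta_S-s\theta=\sum_i(\mathbf 1_{i\in S}-s)\lambda_i\xi_i$$
is orthogonal to $\theta$. Its squared norm is at most $(1+O(\beta))\frac Dn\,s(1-s)\le2s(1-s)\|\theta\|^2$. Therefore $\|\theta_S\|^2\le(1-(1-s)^2)\|\theta\|^2$, which gives (7). ∎

### A.6 Proof of Proposition 3.6

The $\xi_i$ are almost surely linearly independent, so $\gamma_p>0$. For $\theta=(t,w)$, the objective of (1) is at most
$$(r/2-\epsilon_{\rm tr})|t|+\gamma_p\|w\|_p ,$$
with equality exactly when $t\ge0$ and $w$ is a nonnegative multiple of a maximizer $w_p$.

For $p>1$ this maximizer is unique. The equality case of Hölder's inequality gives $t/\|w\|_p=((r/2-\epsilon_{\rm tr})/\gamma_p)^{1/(p-1)}$. The robust error is $\Phi(-(r/2-\epsilon_{\rm te})t/(\sigma\|w\|))$, which proves part 1.

For $p=1$, all weight goes to the larger of the two coefficients. So $\theta=e_1$ in the first case and $t=0$ in the second. Finally, with probability at least $1-\eta$,
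$$\gamma_1\le\Big\|\frac1n\sum_i\xi_i\Big\|_\infty\le\sigma\sqrt{\frac{2\log(2d/\eta)}n}. \qquad ∎$$

### A.7 Proof of Lemma A.1

A point $\theta$ of a compact convex set has least norm if and only if the minimum of $\langle\theta,\cdot\rangle$ over the set equals $\|\theta\|^2$. Here that minimum is $\min_k\langle\theta,u_k\rangle-h(\theta)$, while $\|\theta\|^2=\sum_k\lambda_k\langle\theta,u_k\rangle-\langle\theta,\delta\rangle$. The two agree exactly under the stated conditions.

For every $\theta'$ we have $\min_k\langle\theta',u_k\rangle-h(\theta')\le\langle\theta',\theta\rangle$, with equality at positive multiples of $\theta$. This gives (5) and the last claim. ∎

### A.8 Proof of Lemma A.2

**Proof of 1.** For $\phi:\mathbb R^d\to\mathbb R$, define
$$[\phi]=\max_{s_k\in[0,1]}\ \Big|\sum_ks_k\lambda_k\frac{\phi(x_k^+)-\phi(x_k^-)}2\Big| .$$
This is a seminorm that vanishes on constants. The ReLU is nondecreasing and $1$-Lipschitz, so it multiplies each increment by a factor in $[0,1]$. Hence $[\max\{0,\phi\}]\le[\phi]$. Applying this and the triangle inequality layer by layer gives
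$$[f]\le\sum_jc_j\big[\langle w_j,\cdot\rangle\big].$$
The maximum over the cube is attained at a vertex, so $[\langle w,\cdot\rangle]=\max_S|\langle w,\theta_S\rangle|$.

**Proof of 2.** Feasibility of the linear function gives $\pm\langle\theta,x_k^\pm\rangle\ge\|\theta\|^2$. Since $\sum_k\lambda_k\langle\theta,z_k\rangle=\|\theta\|^2$, all these inequalities are equalities.

A solution $f$ of (2) has $\Pi(f)\le1/\|\theta\|$ and $\pm f(x_k^\pm)\ge1$. By part 1, (7) and (6),
$$1\le\sum_jc_j\max_S|\langle w_j,\theta_S\rangle|\le\|\theta\|\sum_jc_j\|w_j\|\le\|\theta\|\,\Pi(f)\le1 .$$
Equality holds throughout. As (7) is strict, every $w_j$ with $c_j>0$ is a multiple of $\theta$. Units with $c_j=0$ do not affect the output. Thus
$$f(x)=\psi\big(\langle\theta,x\rangle/\|\theta\|^2\big)$$
for a univariate ReLU network $\psi$.

Call the product of the weights along an input–output path of $\psi$ its path weight. The absolute path weights sum to $\|\theta\|\sum_jc_j\|w_j\|=1$. Almost everywhere, $\psi'$ is the sum of a subset of the path weights, so $\psi'\le1$.

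Since $\psi(1)\ge1$ and $\psi(-1)\le-1$, it follows that $\psi(t)=t$ on $[-1,1]$. Some subset of the path weights therefore sums to $1$, which forces all of them to be nonnegative. So $\psi$ is nondecreasing on $\mathbb R$, and $\psi(t)$ has the sign of $t$ everywhere.

**Proof of 3.** Let $S$ be a proper subset with mass $s<1$. As shown above, $\langle\theta,z_k\rangle=\|\theta\|^2$ for all $k$, and this did not use (7). Hence
$$\|\theta_S\|^2=\langle\theta_S,\theta\rangle-\langle\theta_S,\theta_{S^c}\rangle\le s\|\theta\|^2+s(1-s)\|\theta\|^2=\big(1-(1-s)^2\big)\|\theta\|^2<\|\theta\|^2. \qquad ∎$$
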